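# A short proof of the first-order error estimate for differential games with separated dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon differential games with Lipschitz data and a maximum running cost. For dynamics $f_1(x,a)+f_2(x,b)$ with compact convex velocity sets, Bokanowski and Warin stated that the Euler semi-discrete value is within $C(1+|x|)\tau$ of the continuous value, where $\tau$ is the time step. We give a short proof under the same assumptions, using an exact representation of the semi-discrete value, a time shift and one Gronwall estimate. The argument also avoids a non-anticipativity gap in the original proof, and an example shows that the order is sharp. As a complement, we reprove their conditional error estimate for the global feedback scheme. We show that the accompanying convergence statement fails as written, and prove it when the adverse control set is convex and nearly optimal Lipschitz strategies exist.

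**Keywords:** differential games, non-anticipative strategies, Euler scheme, error estimates, dynamic programming principle, feedback strategies.

## 1. Introduction

The value of a zero-sum differential game can be defined through discrete games, as done by Fleming [9] and Friedman [10], or through non-anticipative strategies, as done by Varaiya and Lin [13] and Elliott and Kalton [8]. For Lipschitz data, viscosity methods bound the error of a time discretization by $O(\tau^{1/2})$; see Crandall and Lions [7] and Souganidis [12]. Error estimates for a stepwise minimax algorithm with a Lipschitz payoff were also obtained by Ivanov and Kazeev [11].

Bokanowski and Warin [4, Theorem 2.7] give the order $O(\tau)$ when the dynamics is separated in the two controls and both velocity sets are convex. This theorem is our main subject. Their proof follows the trajectory approximation of [2]. It converts continuous strategies into discrete ones, converts discrete strategies into continuous ones by a recursion along the exact trajectory, estimates the trajectories in each case, and then discretizes the running maximum.

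The second conversion [4, Proposition B.1(ii)] has a gap. The reply on $[t_k,t_{k+1})$ is computed from an average of the adverse control over that same interval, so it anticipates (see Example 1).

Our proof differs in two respects. First, the semi-discrete value is shown to be *exactly* the value of a game with continuous-time controls, because the two games obey the same backward recursion. No strategy has to be converted from one game to the other, and convexity is used only here.

Second, the strategy set $\Gamma^\tau$ of this game and the usual set $\Gamma$ satisfy
$$
D\,\Gamma^\tau\subset\Gamma\subset\Gamma^\tau ,
$$
where $D$ is the delay by one step. Both inequalities of the theorem then follow from a single estimate for open-loop controls, which also covers the running maximum.

The tools are classical. The set $\Gamma^\tau$ corresponds to Friedman's upper $\delta$-strategies [10, Section 1.3]. Shifting one control in a separated system is an idea from the proofs of existence of the value in [13] and [10, Section 2.3]. Averaging over a convex velocity set is used in [2, 4]. Our contribution is to combine them into a short and complete proof, and we claim no priority for the rate.

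The paper [4] also studies a "global" scheme over spaces of feedback maps, such as neural networks (for one player, see [3, 1]). We give a short proof of its conditional error estimate [4, Theorem 5.3]. Its convergence statement [4, Theorem 5.5] is false as written, by Example 2, and we prove it only under two additional assumptions.

Section 2 gives the setting and states the main theorem, whose entire proof is in Section 3. Section 4 treats the global scheme and is not needed for the main theorem. Section 5 contains the examples.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $[h]$ for the Lipschitz constant of $h$, and $p\vee q:=\max(p,q)$. Product spaces carry the sum of the norms. Results of [4] are numbered as in its arXiv version of September 2024.

## 2. Setting of the problem and main result

**Preliminary definitions.** Let $T>0$. The following assumptions hold throughout.

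**(H0)** *$A\subset\mathbb R^{n_A}$ and $B\subset\mathbb R^{n_B}$ are non-empty and compact.*

**(H1)** *$f:\mathbb R^d\times A\times B\to\mathbb R^d$ is Lipschitz continuous, with constants $[f]_1,[f]_2,[f]_3$ in its three variables.*

**(H2)** *$g,\varphi:\mathbb R^d\to\mathbb R$ are Lipschitz continuous. We set $\Lambda:=[g]\vee[\varphi]$.*

Let $\mathcal A_T$ and $\mathcal B_T$ be the sets of measurable controls from $(0,T)$ to $A$ and to $B$, controls equal a.e. being identified. Let $\Gamma$ be the set of maps $\alpha:\mathcal B_T\to\mathcal A_T$ such that, for every $t\in[0,T]$,
$$
b=\bar b\ \text{ on }(0,t)\quad\Longrightarrow\quad \alpha[b]=\alpha[\bar b]\ \text{ on }(0,t). \tag{1}
$$
The cost of a bounded path $z:[0,T]\to\mathbb R^d$ is
$$
\Psi(z):=\Big(\sup_{0<t<T}g(z(t))\Big)\vee\varphi(z(T)).
$$
It satisfies
$$
|\Psi(z)-\Psi(z')|\le\Lambda\sup_{[0,T]}|z-z'|. \tag{2}
$$
Let $y_x^{a,b}$ solve $\dot y=f(y,a,b)$ with $y(0)=x$. The continuous value is
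$$
v_0(x):=\inf_{\alpha\in\Gamma}\ \sup_{b\in\mathcal B_T}\Psi\big(y_x^{\alpha[b],b}\big).
$$

**The semi-discrete problem.** Let $N\ge1$, $\tau:=T/N$, $t_k:=k\tau$ and $F(x,a,b):=x+\tau f(x,a,b)$. For $a\in A^N$ and $b\in B^N$, set
$$
J_0(x,a,b):=\Big(\max_{0\le k<N}g(x_k)\Big)\vee\varphi(x_N),\qquad x_0=x,\quad x_{k+1}=F(x_k,a_k,b_k).
$$
A map between sequences is called *causal* if its $k$-th output depends only on the inputs of index at most $k$. Let $S_N$ be the set of causal Borel maps $B^N\to A^N$. The semi-discrete value is
$$
V_0(x):=\inf_{\sigma\in S_N}\ \sup_{b\in B^N}J_0(x,\sigma[b],b).
$$

The structural assumption of [4, Theorem 2.7] is the following.

**(H3)** *$f(x,a,b)=f_1(x,a)+f_2(x,b)$, where $f_1,f_2$ are Lipschitz continuous and the sets $f_1(x,A)$, $f_2(x,B)$ are convex for every $x$.*

Under (H3), fix $\ell\ge0$ such that each $f_i$ is $\ell$-Lipschitz in $x$ and $|f_i(0,\cdot)|\le\ell$.

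**Theorem 2.1 (first-order error estimate).** *Assume (H0)–(H3), and let $C_0:=2\ell(2+\ell T)e^{4\ell T}$. For all $N\geq 1$ and $x\in\mathbb R^d$,*
$$
|v_0(x)-V_0(x)|\le \Lambda C_0\,(1+|x|)\,\tau .
$$

## 3. Representation formula and proof of Theorem 2.1

Let $\Gamma^\tau$ be the set of maps $\alpha:\mathcal B_T\to\mathcal A_T$ for which (1) is required only at $t=t_1,\dots,t_N$. For $(a,b)\in\mathcal A_T\times\mathcal B_T$, freeze the state on each step:
$$
x_0:=x,\qquad x_{k+1}:=x_k+\int_{t_k}^{t_{k+1}}f(x_k,a(s),b(s))\,ds. \tag{3}
$$
Let $\xi_x^{a,b}$ be the step path equal to $x_k$ on $[t_k,t_{k+1})$ and to $x_N$ at $T$. Its cost $\Psi(\xi_x^{a,b})$ is $(\max_{k<N}g(x_k))\vee\varphi(x_N)$.

**Lemma 3.1.** *Under (H0)–(H3),*
$$
V_0(x)=\inf_{\alpha\in\Gamma^\tau}\ \sup_{b\in\mathcal B_T}\Psi\big(\xi_x^{\alpha[b],b}\big). \tag{4}
$$

*Proof.* Consider a game with arbitrary non-empty move sets $\mathsf A,\mathsf B$, transition $z_{k+1}=G(z_k,a_k,b_k)$, and $n$-step cost $(\max_{k<n}g(z_k))\vee\varphi(z_n)$. Let $W_n(z)$ be its inf-sup value from $z_0=z$, the infimum being over all causal maps $\mathsf B^n\to\mathsf A^n$.

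A causal map for $n+1$ steps consists of a reply $a_0$ and a causal map for $n$ steps, chosen separately for each first move $b_0$. Since these choices are independent, the infimum can be taken for each $b_0$ separately. Hence
$$
W_0=\varphi,\qquad W_{n+1}(z)=g(z)\vee\sup_{b\in\mathsf B}\ \inf_{a\in\mathsf A}W_n(G(z,a,b)). \tag{5}
$$

We apply this to two games. The first is the Euler game $(A,B,F)$. In the second, the moves are measurable controls on $(0,\tau)$ and
$$
G(z,a,b)=z+\int_0^\tau f_1(z,a(s))\,ds+\int_0^\tau f_2(z,b(s))\,ds .
$$
Cutting controls into $N$ pieces identifies its causal maps with $\Gamma^\tau$, so its value is the right-hand side of (4).

The mean of a function with values in a compact convex set lies in that set, and constant controls are allowed. The two integrals therefore range exactly over $\tau f_1(z,A)$ and $\tau f_2(z,B)$. Thus (5) is the same recursion for both games, and they have the same value $W_N(x)$.

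It remains to account for the Borel requirement in $S_N$. Clearly $W_N(x)\le V_0(x)$. Given $\varepsilon>0$, uniform continuity provides a Borel map $\pi:B\to B$ with finite range such that, applying $\pi$ componentwise,
$$
J_0(x,a,b)\le J_0(x,a,\pi b)+\varepsilon\qquad\text{on }A^N\times B^N.
$$
For any causal $\sigma$, the map $\sigma\circ\pi$ belongs to $S_N$, and its worst cost exceeds that of $\sigma$ by at most $\varepsilon$. So $V_0(x)\le W_N(x)$. ∎

Fix $a_*\in A$, extend each $a\in\mathcal A_T$ by $a_*$ to negative times, and write $a^\delta(s):=a(s-\delta)$.

**Lemma 3.2.** *Under (H0)–(H3), for all $(a,b)\in\mathcal A_T\times\mathcal B_T$ and $\delta\in\{0,\tau\}$,*
$$
\sup_{[0,T]}\big|y_x^{a^\delta,b}-\xi_x^{a,b}\big|\le C_0(1+|x|)\tau .
$$

*Proof.* Denote the two paths by $y$ and $\xi$, and set $\xi=x$ at negative times. By (3), $1+|x_{k+1}|\le(1+2\ell\tau)(1+|x_k|)$. Therefore
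$$
|f_i(x_k,\cdot)|\le K:=\ell e^{2\ell T}(1+|x|),\qquad |\xi(s)-\xi(s-\delta)|\le2K\tau .
$$
Let $h(s):=f_1(\xi(s),a(s))$, and let $t_k$ be the last node not exceeding $t$. By (3) and the separation of $f$,
$$
\begin{aligned}
y(t)-\xi(t)={}&\int_0^t\big(f(y,a^\delta,b)-f(\xi,a^\delta,b)\big)\,ds+\int_{t_k}^t f(\xi,a,b)\,ds\\
&+\int_0^t\big(f_1(\xi(s),a^\delta(s))-h(s-\delta)\big)\,ds+\int_0^t\big(h(s-\delta)-h(s)\big)\,ds .
\end{aligned}
$$
The second integral has norm at most $2K\tau$, and the third at most $2\ell TK\tau$. The fourth equals $\int_{-\delta}^0h-\int_{t-\delta}^th$, so its norm is at most $2K\tau$. Thus
$$
|y(t)-\xi(t)|\le 2\ell\int_0^t|y-\xi|\,ds+2(2+\ell T)K\tau ,
$$
and Gronwall's inequality concludes. ∎

*Proof of Theorem 2.1.* Let $E:=\Lambda C_0(1+|x|)\tau$. By (2) and Lemma 3.2,
$$
\big|\Psi(y_x^{a^\delta,b})-\Psi(\xi_x^{a,b})\big|\le E\qquad\text{for all }a,\ b\text{ and }\delta\in\{0,\tau\}. \tag{6}
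$$
Since $\Gamma\subset\Gamma^\tau$, formula (4) and the case $\delta=0$ give $V_0(x)\le v_0(x)+E$.

Conversely, let $\alpha\in\Gamma^\tau$ and define $(D\alpha)[b]:=(\alpha[b])^\tau$. If $b=\bar b$ on $(0,t)$, then $\alpha[b]=\alpha[\bar b]$ up to the last node $t_k\le t$. The delayed controls then agree up to time $t$, because $t<t_k+\tau$. Hence $D\alpha\in\Gamma$, and (6) with $\delta=\tau$ gives
$$
v_0(x)\le\sup_b\Psi\big(y_x^{(D\alpha)[b],b}\big)\le\sup_b\Psi\big(\xi_x^{\alpha[b],b}\big)+E .
$$
Taking the infimum over $\alpha\in\Gamma^\tau$ yields $v_0(x)\le V_0(x)+E$. ∎

## 4. Convergence analysis of the global scheme

In this section $N$ is fixed and (H3) is not assumed. Let $X$ be a random variable with compact support $\Omega_0$, and let $\Omega_N$ be the compact set of states reachable from $\Omega_0$ in at most $N$ Euler steps. For the Euler game, the recursion (5) and the identity $V_0=W_N$ did not use (H3), so $V_0$ is continuous. Set $\bar v:=\mathbb E[V_0(X)]$.

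Let $\mathcal G$ and $\mathcal B$ be the sets of Borel maps $\mathbb R^d\times B\to A$ and $\mathbb R^d\to B$. Let $\mathcal G_L$ and $\mathcal B_M$ be their $L$-Lipschitz and $M$-Lipschitz elements. For $(\alpha,b)\in\mathcal G^N\times\mathcal B^N$, let $\tilde J(x,\alpha,b)$ be the cost $J_0$ obtained by playing $b_k(x_k)$ and $\alpha_k(x_k,b_k(x_k))$ at step $k$, and put
$$
P(\alpha,b):=\mathbb E[\tilde J(X,\alpha,b)].
$$
Sequences in $B^N$ are regarded as constant feedbacks. We write $\|\cdot\|$ for the supremum norm over $k$ and over $\Omega_N\times B$ (or $\Omega_N$), and $\operatorname{dist}$ for the associated distance.

**Global scheme** [4, Algorithm 1]. Given non-empty $\hat{\mathcal G}\subset\mathcal G$, $\hat{\mathcal B}\subset\mathcal B$ and $\eta_1,\eta_2>0$, choose $(\hat\alpha,\hat b)\in\hat{\mathcal G}^N\times\hat{\mathcal B}^N$ such that
$$
\sup_{b\in\hat{\mathcal B}^N}P(\hat\alpha,b)\le\inf_{\alpha\in\hat{\mathcal G}^N}\sup_{b\in\hat{\mathcal B}^N}P(\alpha,b)+\eta_1,\qquad
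P(\hat\alpha,\hat b)\ge\sup_{b\in\hat{\mathcal B}^N}P(\hat\alpha,b)-\eta_2, \tag{7}
$$
and set $\hat V_0:=\tilde J(\cdot,\hat\alpha,\hat b)$.

**Lemma 4.1.** *Let $\alpha\in\mathcal G_L^N$.*

*(i) There is $\beta\in\mathcal B^N$ such that $\tilde J(x,\alpha,\beta)=\max_{c\in B^N}\tilde J(x,\alpha,c)\ge V_0(x)$ for all $x$.*

*(ii) For $b\in\mathcal B_M^N$, $(\alpha',b')\in\mathcal G^N\times\mathcal B^N$ and $x\in\Omega_0$,*
$$
|\tilde J(x,\alpha',b')-\tilde J(x,\alpha,b)|\le C_{L,M}\big(\|\alpha'-\alpha\|+\|b'-b\|\big),
$$
*where $C_{L,M}$ depends only on $L$, $M$ and the data.*

*Proof.* (i) Set $U_N:=\varphi$ and $U_k(z):=g(z)\vee\max_{c\in B}U_{k+1}(F(z,\alpha_k(z,c),c))$. These functions are continuous, and $U_0=\max_{c\in B^N}\tilde J(\cdot,\alpha,c)$. A continuous function on $\mathbb R^d\times B$ admits a maximizer over the compact set $B$ that is Borel in $z$ (see [5]). Taking such a maximizer $\beta_k(z)$ at each step gives $\tilde J(\cdot,\alpha,\beta)=U_0$. For each $x$, the feedback $\alpha$ induces an element of $S_N$, so $U_0\ge V_0$.

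(ii) The field $u_k(z):=f(z,\alpha_k(z,b_k(z)),b_k(z))$ is Lipschitz with constant $\lambda:=[f]_1+[f]_2L(1+M)+[f]_3M$. On $\Omega_N$ it differs from the field of $(\alpha',b')$ by at most
$$
\rho:=[f]_2\|\alpha'-\alpha\|+([f]_2L+[f]_3)\|b'-b\|.
$$
The trajectories satisfy $|x'_{k+1}-x_{k+1}|\le(1+\lambda\tau)|x'_k-x_k|+\tau\rho$, so the costs differ by at most $\Lambda Te^{\lambda T}\rho$. ∎

The next statement contains [4, Theorem 5.3], where (8) and (9) are also hypotheses.

**Theorem 4.2 (error estimate).** *Assume (H0)–(H2) and (7). Suppose that $\hat\alpha,\alpha^*\in\mathcal G_L^N$ and $b^*\in\mathcal B_M^N$ satisfy*
$$
\sup_{b\in\mathcal B^N}P(\alpha^*,b)\le\bar v+\varepsilon_1, \tag{8}
$$
$$
P(\hat\alpha,b^*)\ge\bar v-\varepsilon_2. \tag{9}
$$
*Then*
$$
-C_{L,M}\operatorname{dist}(b^*,\hat{\mathcal B}^N)-\eta_2-\varepsilon_2\ \le\ \mathbb E[\hat V_0(X)]-\bar v\ \le\ C_{L,0}\operatorname{dist}(\alpha^*,\hat{\mathcal G}^N)+\eta_1+\varepsilon_1 .
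$$

*Proof.* Let $\beta$ be given by Lemma 4.1(i) for $\alpha^*$. From $x\in\Omega_0$, any pair $(\alpha,b)$ produces some sequence $c\in B^N$ of adverse moves. By Lemma 4.1(ii) with $M=0$,
$$
\tilde J(x,\alpha,b)=\tilde J(x,\alpha,c)\le\tilde J(x,\alpha^*,\beta)+C_{L,0}\|\alpha-\alpha^*\|.
$$
Taking expectations and using (8) and the first inequality in (7) gives the upper bound.

For any $b\in\hat{\mathcal B}^N$, the second inequality in (7) gives
$$
P(\hat\alpha,\hat b)\ge P(\hat\alpha,b)-\eta_2\ge P(\hat\alpha,b^*)-C_{L,M}\|b-b^*\|-\eta_2,
$$
and (9) yields the lower bound. ∎

For convergence we assume the following property. It is asserted in [4, Lemma 5.1(i)], but it can fail (Example 2).

**(H4)** *For every $\varepsilon_1>0$, some Lipschitz $\alpha^*\in\mathcal G^N$ satisfies (8).*

**Theorem 4.3 (convergence).** *Assume (H0)–(H2), (H4), and that $B$ is convex. For all $L,M$, let $\hat{\mathcal G}_L^\Theta\subset\mathcal G_L$ and $\hat{\mathcal B}_M^\Theta\subset\mathcal B_M$ approximate each element of $\mathcal G_L$ and $\mathcal B_M$, uniformly on compact sets, as $\Theta\to\infty$. Then for each $\varepsilon>0$ there are $L,M$ such that, for $\eta_1,\eta_2\le\varepsilon/3$ and $\Theta$ large enough, every output of the scheme on these spaces satisfies*
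$$
\big|\mathbb E[\hat V_0(X)-V_0(X)]\big|\le\varepsilon .
$$

*Proof.* Choose $\alpha^*$ and $L$ by (H4), with $\varepsilon_1=\varepsilon/3$. Let $\alpha\in\mathcal G_L^N$ and take $\beta$ from Lemma 4.1(i), so that $P(\alpha,\beta)\ge\bar v$.

Following the backward regularization of [4], we replace $\beta_{N-1},\dots,\beta_0$, in this order, by Lipschitz maps. At stage $k$, the law $\mu_k$ of $x_k$ does not depend on $\beta_k$. The cost is bounded, and it is continuous in the $k$-th adverse move because $\alpha$ and the later feedbacks are continuous. Moreover, $\beta_k$ is a $\mu_k$-a.e. limit of Lipschitz $B$-valued maps: approximate it in $L^1(\mu_k)$, extract a subsequence, and project onto $B$. By dominated convergence, each replacement can be made to change $P$ as little as we wish. We obtain a Lipschitz $b$ with $P(\alpha,b)>\bar v-\varepsilon/3$.

By Lemma 4.1(ii), this inequality persists in a neighborhood of $\alpha$. The set $\mathcal G_L^N$, restricted to $\Omega_N\times B$, is compact by the Arzelà–Ascoli theorem. Hence there are finitely many Lipschitz feedbacks $b^1,\dots,b^m$ such that, for every $\hat\alpha\in\mathcal G_L^N$, one of them satisfies (9) with $\varepsilon_2=\varepsilon/3$.

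Let $M$ bound their Lipschitz constants. For $\Theta$ large, the distance terms of Theorem 4.2 for $\alpha^*,b^1,\dots,b^m$ are all at most $\varepsilon/3$, and the result follows. ∎

## 5. Examples

In both examples $d=1$, $A=B=[-1,1]$, $\varphi(x)=-|x|$, and (H0)–(H3) hold.

**Example 1 (the order is sharp).** Let $T=1$, $f=a+b$, $g\equiv-1$ and $x=0$. The minimizer can play $a_k=-b_k$ before the last step, and then $a_{N-1}=\pm1$ with $a_{N-1}b_{N-1}\ge0$. This ensures $|x_N|\ge\tau$. Against any causal strategy, the maximizer can play $b_k=-x_k/\tau$, which keeps $|x_k|\le\tau$ for all $k$.

Hence $V_0(0)=-\tau$. Letting $N\to\infty$ in Theorem 2.1 gives $v_0(0)=0$, so the error is exactly $\tau$.

Here the map constructed in the proof of [4, Proposition B.1(ii)] reproduces the Euler states exactly at the nodes. If it were non-anticipative, we would get $v_0(0)\le-\tau$, which is false.

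**Example 2 (assumption (H4) cannot be dropped).** Let $T=N=2$ and $g\equiv-2$, let $X$ be uniform on $[1,2]$, and set
$$
f(x,a,b):=\max(0,1-|x|)\,(a+b)-x .
$$
From any $x\in[1,2]$ we have $x_1=0$ and $x_2=a_1+b_1$. Thus
$$
\bar v=\max_{b\in B}\min_{a\in A}\big(-|a+b|\big)=-1 .
$$
Let $\alpha$ be any continuous feedback strategy. The function $c\mapsto\alpha_1(0,c)+c$ is non-positive at $-1$ and non-negative at $1$, so it vanishes at some $c\in B$. Playing this $c$ gives the cost $0$. Hence (H4) fails.

The scheme also fails to converge. Fix any $L,M$ and spaces as in Theorem 4.3. For the zero $c$ associated with $\hat\alpha$, we have $P(\hat\alpha,b)\ge-(1+L)|b_1(0)-c|$. By (7),
$$
\mathbb E[\hat V_0(X)]\ge-\eta_2-(1+L)\sup_{c\in B}\operatorname{dist}(c,\hat{\mathcal B}_M^\Theta).
$$
The distances are $1$-Lipschitz in $c$ and tend to $0$ pointwise, hence uniformly on $B$. Therefore
$$
\liminf_{\Theta\to\infty}\ \mathbb E[\hat V_0(X)-V_0(X)]\ge1-\eta_2\qquad\text{for all }L,M .
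$$
This contradicts [4, Theorem 5.5], even though both control sets are convex and $X$ has a density.

**Conclusion.** For separated dynamics with convex velocity sets, the Euler game is the continuous game with the state frozen on each step and with the minimizer informed up to the next node. One open-loop estimate shows that these two changes cost $O(\tau)$, without the viscosity theory of [6]. Approximation by continuous feedback strategies is a separate question, and it needs an additional assumption.
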